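# Large Tree-Like Minimal Supports Make Counting #P-Hard for Every Monotone MSO Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sums of minimal supports (WSMS), introduced by Bienvenu, Figueira and Lafourcade, measure how much a database fact contributes to a query answer. For reversible tractable weights, they are computable in polynomial time for unions of conjunctive queries (UCQs), and were conjectured to be #P-hard for every other homomorphism-closed query. We prove a general hardness theorem that does not need closure under homomorphisms: if a monotone query is definable in monadic second-order logic (MSO) and has arbitrarily large minimal supports of some fixed treewidth, then counting its minimal supports is #P-hard. The conjecture follows, in every arity, for all MSO-definable Datalog queries, including unions of conjunctive regular path queries and UCQs under frontier-guarded rules. It also follows for constant-free monadic disjunctive Datalog. It does not extend to all of Datalog: assuming the Exponential Time Hypothesis, it fails for at least one of two explicit context-free path queries.

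## 1 Introduction

A minimal support of a query is an inclusion-minimal set of facts that makes the query true. Minimal supports are a standard form of explanation, and Bienvenu, Figueira and Lafourcade [3] turned them into a quantitative one. Their *weighted sums of minimal supports* score a fact by adding up weights over the minimal supports that contain it. These scores are Shapley values, and they can be computed in polynomial time for every UCQ.

The algorithm behind this result lists all minimal supports, so it relies on their size being bounded. Whether anything better is possible for recursive queries was left open. The authors conjectured a negative answer.

**Conjecture** ([3]). *For every reversible tractable weight function and every homomorphism-closed Boolean query, WSMS computation is in FP if the query is equivalent to a UCQ, and is #P-hard otherwise.*

They proved it for regular path queries with two fixed endpoints, and observed that their reduction breaks once the endpoints are existentially quantified. The obstacle is a general one. A reduction builds a database in which certain intended minimal supports encode a hard problem, but the database also contains unintended ones, and the oracle returns only the total. For an arbitrary query we have no description of the unintended supports.

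### 1.1 Contributions

Our main contribution is a *hardness theorem for finite-state queries* (Theorem 2), a class that contains all MSO-definable queries. If a monotone finite-state query has arbitrarily large minimal supports of some fixed treewidth, then counting its minimal supports is #P-hard. The schema is arbitrary, and the query need not be closed under homomorphisms. The proof, in Section 3, does not describe the unintended supports. It arranges that their whole effect is to multiply the answer by one number, and shows that this number is not zero.

In Section 4 we derive *dichotomies*. The conjecture holds for every finite-state Datalog query (Theorem 9) and for constant-free monadic disjunctive Datalog (Theorem 10). Theorem 2 is also a statement about counting in general: every MSO-definable antichain of finite structures with arbitrarily large members of some fixed treewidth is #P-hard to count (Corollary 11).

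Finally, in Section 5 we give a *counterexample within Datalog*. Unless NP has subexponential algorithms, the conjecture fails for at least one of two explicit context-free path queries (Theorem 13).

## 2 Preliminaries

We fix a finite relational schema. A *database* is a finite set of facts, and a fact is *over* a set $X$ if all its constants lie in $X$. Queries are Boolean and monotone. Each query $q$ comes with a finite set $K_0$ of constants and is invariant under renamings that fix $K_0$. Homomorphisms also fix $K_0$.

We write $\mathcal M$ for the class of minimal supports of $q$. It is an *antichain*: no member properly contains another. We write $\#^{\mathsf{ms}}_q(D)$ for the number of subsets of $D$ in $\mathcal M$. The query is *bounded* if the members of $\mathcal M$ have bounded size. For homomorphism-closed queries, this is the same as being equivalent to a UCQ. We call $q$ *narrowly unbounded* if, for some $k$, it has arbitrarily large minimal supports of treewidth at most $k$.

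For a weight function $w$, the problem $\mathsf{SVC}^w_q$ asks for the sum of $w(|M|,|D|)$ over all minimal supports $M\subseteq D$ containing a given fact. (The value is 0 if the facts marked as exogenous already satisfy $q$.) The function $w$ is *tractable* if it is computable in polynomial time. It is *reversible* if $\#^{\mathsf{ms}}_q$ can be recovered from the scores in polynomial time. The weight $1/|M|$, which defines the MS Shapley value, has both properties.

For tractable $w$, the problem $\mathsf{SVC}^w_q$ is in FP whenever $q$ is a UCQ [3]. Throughout, the query is fixed and hardness refers to polynomial-time Turing reductions.

For a finite set $X\supseteq K_0$, write $A\equiv_X B$ if
$$A\cup C\models q\iff B\cup C\models q$$
for every database $C$ that shares only constants of $X$ with $A\cup B$. The query is *finite-state* if each $\equiv_X$ has finitely many classes. By *MSO* we mean monadic second-order logic with quantification over sets of constants and sets of facts, with modular counting allowed. Every MSO-definable query is finite-state [7].

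Define $\approx_X$ in the same way, with "$\in\mathcal M$" in place of "$\models q$". The *$X$-components* of a database are the connected components of its facts, where two facts are adjacent if they share a constant outside $X$.

**Lemma 1.** *Let $q$ be finite-state. Then $\approx_X$ has a finite number $\kappa(|X|)$ of classes, and every minimal support has fewer than $\kappa(|X|)$ $X$-components.*

*Proof.* For a database $A$, record:

- its facts over $X$ and its $\equiv_X$-class;
- the class of $A\setminus\{\alpha\}$ for each fact $\alpha\in A$ over $X$;
- the set of classes of $A\setminus\{\alpha\}$ for the other facts $\alpha\in A$.

There are finitely many records. The record determines whether $A\cup C$ satisfies $q$, and whether it still does after some single deletion. It therefore determines the $\approx_X$-class. By invariance under renaming, the number of classes depends only on $|X|$.

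Now list the $X$-components of $M\in\mathcal M$, and let $U_i$ be the union of the first $i$ of them. If $U_i\approx_X U_j$ with $0\le i<j$, then $U_i\cup(M\setminus U_j)$ is a member of $\mathcal M$ properly contained in $M$. This is impossible. ∎

## 3 Hardness for Finite-State Queries

**Theorem 2.** *Let $q$ be monotone, finite-state and narrowly unbounded. Then computing $\#^{\mathsf{ms}}_q$ is #P-hard. Consequently, $\mathsf{SVC}^w_q$ is #P-hard for every reversible $w$.*

We fix such a query for the whole section. We first find a chain that can be pumped inside a minimal support (Section 3.1), and make its length act as a numerical weight (Section 3.2). Joining many chains gives oracle access to a multilinear polynomial (Section 3.3). We know little about its coefficients, but enough to extract the number of independent sets of a graph (Section 3.4). Objects that depend only on $q$ are built into the reduction.

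### 3.1 Pumping a Minimal Support

Fix a finite set $K\supseteq K_0$ and a tuple length. A *context* is a database with two disjoint tuples of that length, called *left* and *right*, made of distinct constants outside $K$. These constants need not occur in any fact. Constants outside $K$ and the two tuples are *inner*.

A *block* is a context in which every fact without inner constants contains a right constant and no left constant. Isomorphisms of blocks fix $K$ and respect the tuples. Every subset of a block is a block.

The *product* $AB$ identifies the right tuple of $A$ with the left tuple of $B$, keeping all other constants outside $K$ apart. It is a block, and its two factors have no fact in common. For a context $C$, we write $C[A]$ for the union of $C$ and $A$ with corresponding tuples identified and inner constants kept apart.

Write $A\approx B$ if $C[A]\in\mathcal M\iff C[B]\in\mathcal M$ for all contexts $C$. This is a congruence for the product, and it has finitely many classes by Lemma 1. A block $A$ is *usable* if $C[A]\in\mathcal M$ for some $C$. Factors of a usable product are usable.

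**Lemma 3.** *For some choice of $K$ and of the tuple length, there is a block $P_0$ that has a fact with an inner constant and all of whose powers are usable.*

*Proof.* Take a very large $M\in\mathcal M$ of treewidth at most $k$. Choose a rooted binary tree decomposition of width at most $k$ in which each fact is assigned to one node and each node receives at most one fact. Descend from the root, always entering the subtree with more facts. The subtrees visited give an arbitrarily long chain $A_1\subsetneq\dots\subsetneq A_m\subseteq M$ in which each $A_i$ shares at most $k+1$ constants with $M\setminus A_i$.

By the sunflower lemma, we may pass to a long subchain and choose $K\supseteq K_0$ with $|K|\le|K_0|+k+1$ so that the following holds. The sets $Y_i$ of shared constants outside $K$ are pairwise disjoint and of equal size. Order each $Y_i$ as a tuple. By disjointness, a constant of $Y_i$ occurs only in $A_{i+1}\setminus A_{i-1}$, for $1<i<m$.

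Let $A'_i$ be $A_i$ together with all facts of $M$ over $K\cup Y_i$, and put $B_{ij}=A'_j\setminus A'_i$. Only boundedly many facts are over $K$. Hence, after keeping only indices that are sufficiently far apart, each $B_{ij}$ is a block with tuples $Y_i,Y_j$ that has a fact with an inner constant. It is usable, with the rest of $M$ as context, and $B_{ij}B_{jl}=B_{il}$.

The number of $\approx$-classes is bounded independently of $M$. Ramsey's theorem therefore gives $i<j<l$ with $B_{ij}\approx B_{jl}\approx B_{il}$. Then $P_0=B_{ij}$ is usable and satisfies $P_0P_0\approx P_0$. ∎

### 3.2 Turning Length into Weight

We want a chain that can be traversed in $T$ ways at each step, and in which no minimal support deviates more than boundedly often.

Suppose that some non-empty subsets of a block $W$ have been declared *full*. A subset of $W^L$ is a sequence of $L$ subsets of $W$, which we call its *periods*. Its *pattern* is obtained by replacing each maximal run of full periods by the symbol $\mathsf F$ and each maximal run of empty periods by $\mathsf E$. The other periods are kept as they are.

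**Lemma 4.** *There are blocks $P\subseteq W$, a family of $T\ge2$ full subsets of $W$, and an integer $d\ge1$ such that:*

1. *$P$ is usable and $PP\approx P$;*
2. *every full subset is isomorphic to $P$, and every fact of $W\setminus P$ has an inner constant;*
3. *for every $L$, every usable subset of $W^L$ has a pattern of length at most $d$.*

*Proof.* Let $b$ be the number of $\approx$-classes. The *pieces* of a block are its $X$-components, where $X$ consists of $K$ and the two tuples. A piece is either a single fact without inner constants or an *inner piece*. By Lemma 1, usable blocks have at most $\nu$ pieces, for some constant $\nu$.

A *letter* is a usable block that has an inner piece and whose pieces have at most $|P_0|$ facts each. There are finitely many letters up to isomorphism. Let $\Lambda$ be the set of words of letters whose product is usable. It is regular and closed under non-empty factors, and it is infinite by Lemma 3.

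**Choosing the blocks.** List the isomorphism types $\pi_1,\pi_2,\dots$ of pieces with at most $|P_0|$ facts. Put the non-inner ones first, followed by the inner ones in non-increasing order of size. A proper fragment of a piece then has a later type than the piece.

A *token* is a pair $(j,i)$ with $\pi_j$ a type and $1\le i\le\nu$. Order tokens lexicographically, and give the $n$-th token the weight $\varepsilon^n$, where $\varepsilon=1/(16b)$. A letter *holds* $(j,i)$ if it has at least $i$ pieces of type $\pi_j$. The weight $\mathrm{wt}$ of a letter is the total weight of its tokens, and weights add along words.

Take an automaton for $\Lambda$ in which every state lies on an accepting run. Let $z$ be the label of a cycle of minimum mean weight. All powers of $z$ belong to $\Lambda$. Removing cycles from an accepting run shows that, for some constant $c$,
$$\mathrm{wt}(u)\ \ge\ |u|\cdot\mathrm{wt}(z)/|z|-c\qquad\text{for all }u\in\Lambda.\tag{1}$$
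Replace $z$ by a power whose product $Q$ satisfies $QQ\approx Q$.

Let $(j^*,i^*)$ be the last token held by any letter of $z$, and let $\omega$ be its weight. The type $\pi_{j^*}$ is inner. In one occurrence of a letter holding this token, add a further piece of type $\pi_{j^*}$ with fresh inner constants. This turns $Q$ into a block $Q^+$. Put $P=QQ$ and $W=Q^+Q$.

Write $zz=Z_1\cdots Z_m$, and cut each subset $R\subseteq W$ accordingly as $R_1\cdots R_m$. Declare $R$ full if $R_i\cong Z_i$ for all $i$. The new piece can replace an old one, so $T\ge2$. Items 1 and 2 follow.

**Classifying periods.** Call $R$ *broken* if some $R_i$ has no inner piece. Suppose that $R$ is usable and unbroken, so that each $R_i$ is a letter.

Compare $R_i$ with $Z_i$ type by type. As long as we have not reached $\pi_{j^*}$ and $R_i$ has shown no deficit, the two have exactly the same pieces of the types seen so far. This follows by induction, since fragments can only come from damaged pieces of earlier types. There are thus two cases.

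- There is no deficit. Then $R_i$ contains a copy of $Z_i$. It equals $Z_i$ except possibly at the enlarged letter, where any additional tokens come after $(j^*,i^*)$ and weigh at most $2\varepsilon\omega$ in total.
- There is a first deficit, at a type $\pi_j$ with $j\le j^*$. Then $R_i$ loses a token of some weight $\omega'\ge\omega$ and gains only later tokens. Its weight drops by at least $(1-2\varepsilon)\omega'\ge\omega/2$.

If $R$ is not full, it is therefore of one of two kinds. A *heavy* period properly contains a full subset, ends with the factor $Q$, and weighs at most $\mathrm{wt}(zz)+2\varepsilon\omega$. A *light* period weighs at most $\mathrm{wt}(zz)-\omega/4$.

**Unbroken stretches.** Consider a usable sequence of full and heavy periods, and let $U_i$ be the product of the first $i\ge1$ of them. Suppose that $U_i\approx U_j$, where $i<j$ and the $j$-th period is heavy. As $U_i$ ends with $Q$, we have $U_iP^{j-i}\approx U_j$. But a copy of $U_iP^{j-i}$ is obtained from $U_j$ by deleting a non-empty set of facts with inner constants. In a context witnessing that $U_j$ is usable, this contradicts the antichain property. The sequence therefore has at most $b$ heavy periods.

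A usable sequence of unbroken periods with $\ell$ light ones thus has at most $b(\ell+1)$ heavy ones. By (1),
$$-c\ \le\ -\ell\omega/4+2\varepsilon\omega\, b(\ell+1)\ =\ -(\ell-1)\omega/8 .$$
So it has boundedly many periods that are not full.

**Arbitrary subsets.** Consider a usable subset of $W^L$. None of its pieces has facts both before and after a broken period. Each piece therefore meets at most two broken periods and at most one maximal unbroken stretch. There are at most $\nu$ pieces, hence at most $2\nu$ non-empty broken periods and at most $\nu$ maximal unbroken stretches. Item 3 follows. ∎

Since $PP\approx P$ and a product of empty blocks is empty, subsets with the same pattern are $\approx$-equivalent, whatever their lengths.

Let $\tau$ be a pattern of length at most $d$, with $f$ symbols $\mathsf F$, $g$ symbols $\mathsf E$ and $o$ other symbols. The number of subsets of $W^L$ with pattern $\tau$ is the coefficient of $\zeta^L$ in
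$$\zeta^{o}\Big(\frac{T\zeta}{1-T\zeta}\Big)^{f}\Big(\frac{\zeta}{1-\zeta}\Big)^{g}.$$
By partial fractions, for $L>d$ this number equals
$$\alpha_\tau(L)\,T^L+\beta_\tau(L)$$
for polynomials $\alpha_\tau,\beta_\tau$ of degree less than $d$.

We have $\alpha_\tau=0$ if $f=0$, $\beta_\tau=0$ if $g=0$, and $\beta_{\mathsf E}=1$. If $f>0$, then $\alpha_\tau\neq0$, and its leading coefficient is positive because the count is non-negative and $T\ge2$. Fix $L_0>d$ such that $\alpha_\tau(L_0)>0$ for all these patterns with $f>0$.

### 3.3 Networks and Their Polynomials

Fix a context $C$ with $C[P]\in\mathcal M$. Take $n\ge2$ disjoint tuples $J_1,\dots,J_n$ outside $K$, called *junctions*. An *arc* is an ordered pair of distinct junctions. Given $y\ge0$ and a length $L_e$ for each arc $e$, the *network* is the union of the following databases, whose remaining constants outside $K$ are fresh:

- a copy of $C$ with tuples $J_1$ and $J_2$;
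- for each arc $e=(u,v)$, a copy of $W^{L_e}P$ from $J_u$ to $J_v$, whose factors $W^{L_e}$ and $P$ are its *body* and its *tail*;
- for each junction $u$, a number $y$ of *spares*, each consisting of one copy of $W^{d+1}$ with left tuple $J_u$ and one with right tuple $J_u$.

A body shares no fact with any other part. The facts outside the bodies form the *frame*, which does not depend on the lengths.

A subset of the network determines a subset of the frame and a pattern for each arc. By replacing one body at a time, we see that these data determine whether the subset belongs to $\mathcal M$. We call them a *configuration* if it does. Every pattern in a configuration has length at most $d$. Hence, when all $L_e>d$, the number of minimal supports in the network is
$$\sum_{\text{configurations}}\ \prod_e\big(\alpha_{\tau_e}(L_e)\,T^{L_e}+\beta_{\tau_e}(L_e)\big).\tag{2}$$

Introduce a variable $x_e$ for each arc and define
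$$F_{n,y}(x)=\sum_{\text{configurations}}\ \prod_e\big(\alpha_{\tau_e}(L_0)\,x_e+\beta_{\tau_e}(L_0)\big)=\sum_{\sigma}\varphi_y(\sigma)\prod_{e\in\sigma}x_e ,$$
where $\sigma$ ranges over sets of arcs. This polynomial is multilinear, and it is invariant under permutations of the junctions that fix 1 and 2.

**Lemma 5.** *Fix $h$. Given $n$ and $y$ in unary and a colouring of the arcs with $h$ colours, substitute a variable $\xi_i$ for every $x_e$ of colour $i$ in $F_{n,y}$. The resulting polynomial can be computed in polynomial time with an oracle for $\#^{\mathsf{ms}}_q$.*

*Proof.* Give all arcs of colour $i$ the length $L_i$. Then (2) is a polynomial in $L_1,T^{L_1},\dots,L_h,T^{L_h}$, of degree less than $\Delta=dn^2$ in each argument.

The $\Delta^2$ sequences $L^iT^{jL}$ with $0\le i,j<\Delta$ form a basis of the solutions of a linear recurrence of order $\Delta^2$ with non-zero characteristic roots. Their values at $\Delta^2$ consecutive integers thus form an invertible matrix. Query the oracle for all $L_1,\dots,L_h\in\{d+1,\dots,d+\Delta^2\}$, and invert the $h$-th Kronecker power of this matrix to obtain the coefficients. Finally, substitute $(L_0,\xi_i)$ for $(L_i,T^{L_i})$. ∎

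A configuration *witnesses* $\sigma$ if its pattern contains $\mathsf F$ on every arc of $\sigma$ and contains $\mathsf E$ on every other arc. Only witnesses contribute to $\varphi_y(\sigma)$. Their contributions may be negative, because $\beta_\tau(L_0)$ may be. The spares are there to deal with this.

**Lemma 6.** *For fixed $n$ and $\sigma$, the coefficient $\varphi_y(\sigma)$ is a polynomial in $y$ of degree $O(n)$. If $\sigma$ has a witness for this $n$ and some $y$, its leading coefficient is positive. Otherwise it is zero.*

*Proof.* A spare is *used* if the configuration contains a fact with one of the spare's fresh constants. Its other facts also belong to tails, by item 2 of Lemma 4. Lemma 1, with $X=K\cup J_u$, bounds the number of spares used at each junction $u$ by a constant. The witnesses using exactly $j_u$ spares at each $u$ contribute $c_j\prod_u\binom{y}{j_u}$, with $c_j$ independent of $y$. This gives the degree bound.

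Consider a witness that uses as many spares as possible, over all $y$. We claim that every arc $(u,v)\notin\sigma$ has the pattern $\mathsf E$.

Otherwise, realise its pattern with one period per symbol, and cut the body at an empty period. Move the part before the cut into a new spare at $u$. Move the part after the cut, together with the chosen subset of the tail, into a new spare at $v$. The resulting database is isomorphic to the original one and has an empty body on $(u,v)$. It gives a witness that uses more spares, a contradiction.

Each witness with the maximum number of spares therefore contributes $\prod_{e\in\sigma}\alpha_{\tau_e}(L_0)>0$. These witnesses determine the leading coefficient. ∎

Call $\sigma$ *feasible* if it has a witness for some $n$ and $y$. Let $\chi(\sigma)$ be the number of junctions other than 1 and 2 that $\sigma$ touches, minus $|\sigma|$.

**Lemma 7.** *The function $\chi$ attains a maximum on non-empty feasible sets.*

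*Proof.* The set $\{(1,2)\}$ is feasible, since $C[PP]\in\mathcal M$. It remains to bound $\chi$ from above.

View a feasible $\sigma$ as an undirected multigraph. Then $\chi(\sigma)$ is at most the number of its connected components that avoid junctions 1 and 2. Realise a witness by a minimal support $M$. For each such component, choose a fact of $M$ in the body of one of its arcs.

These facts lie in distinct $(K\cup J_1\cup J_2)$-components of $M$. Indeed, each spare meets only one junction, $C$ meets only $J_1$ and $J_2$, and every arc outside $\sigma$ is interrupted by an empty period. Lemma 1 bounds the number of such components. ∎

Fix a maximiser $\sigma_0$, a witness for it with $n_0$ junctions, and an arc $(s,t)\in\sigma_0$. For $n>n_0$, put $V=\{n_0+1,\dots,n\}$. The *free arcs* are those within $V$, those from $s$ to $V$, and those from $V$ to $t$. For a set $\sigma$ of free arcs, define
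$$\psi_y(\sigma)=\varphi_y\big(\sigma\cup(\sigma_0\setminus\{(s,t)\})\big).$$
This function is invariant under permutations of $V$, and it has two further properties.

**(P1)** *If $\sigma$ has an arc leaving $s$ and an arc entering $t$, and touches at least $|\sigma|$ elements of $V$, then $\psi_y(\sigma)=0$.*

Indeed, replacing $(s,t)$ by $\sigma$ in $\sigma_0$ increases $\chi$, so the resulting set is not feasible.

**(P2)** *If $\sigma$ is a simple directed path from $s$ to $t$ through $V$, then $\psi_y(\sigma)$ has a positive leading coefficient in $y$.*

To see this, suppose that the path has $k$ arcs. The witness for $\sigma_0$ has a full period on $(s,t)$. Replace that period by $P^{2k-1}$, which preserves membership in $\mathcal M$, and lay the lengthened chain along the path. Each of the first $k-1$ arcs receives one copy of $P$ in its body and one as its tail, and the last arc receives the remaining copy in its body. Leave the bodies of $(s,t)$ and of the other new arcs empty. This gives the witness needed for Lemma 6.

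### 3.4 Extracting a Hard Quantity

The next proposition concerns polynomials only. We write $i(H)$ for the number of independent sets of a graph $H$.

**Proposition 8.** *Let $H$ be a connected cubic graph with $r$ vertices, and let $|V|=64r$. Let $G(x)=\sum_\sigma\psi(\sigma)\prod_{e\in\sigma}x_e$, where $\sigma$ ranges over sets of free arcs. Assume that $\psi$ is invariant under permutations of $V$ and satisfies (P1).*

*From $H$ one can compute, in polynomial time, two substitutions of the variables by values in $\{0,\pm\lambda,\pm2\lambda,\pm\mu\}$ under which the coefficient of $\lambda^{2r+1}\mu^{2r}$ in $G$ is $c\cdot i(H)$ and $c\cdot2^r$, respectively. Here*
$$c=(-8)^r\sum_{\sigma\in\mathcal S}\psi(\sigma),$$
*where $\mathcal S$ is a list of arc sets that depends only on $H$ and contains a simple directed path from $s$ to $t$.*

*Proof.* **Construction.** Pair up the vertices of $H$ by $r/2$ dummy edges. The resulting 4-regular multigraph has an Euler tour. Cutting the tour at a dummy edge gives a walk $p_1,\dots,p_{2r}$ that visits every vertex twice and traverses every edge of $H$ once.

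Give each vertex $p$ two *sides*, $p^-$ and $p^+$, and two *rungs* from $p^-$ to $p^+$. Introduce $2r+1$ *connectors*. Connector 0 goes from $s$ to $p_1^-$, connector $j$ goes from $p_j^+$ to $p_{j+1}^-$ for $0<j<2r$, and connector $2r$ goes from $p_{2r}^+$ to $t$. Four distinct connectors have an end at $p$, two on each side. Number these *ports* from 1 to 4.

Let $\Gamma$ be the group of vectors $(\gamma_0,\dots,\gamma_4)\in\{\pm1\}^5$ with $\gamma_1\gamma_2\gamma_3\gamma_4=1$. It has 16 elements. A *state* is a pair $(\gamma,z)\in\Gamma\times\{0,1\}$. Identify $V$ with the set of pairs of a side and a state. We define weightings of the free arcs, which are zero where not specified.

- $Y_p$ gives the arc from $(p^-,\gamma,z)$ to $(p^+,\gamma,z)$ the weight $\gamma_0$.
- For $0<j<2r$, $X_j$ gives the arc from $(p_j^+,\gamma,z)$ to $(p_{j+1}^-,\gamma',z')$ the weight $\gamma_i\gamma'_{i'}I_j(z,z')$, where $i$ and $i'$ are the ports of connector $j$. Here $I_j(z,z')=1-zz'$ for an edge of $H$, and $I_j=1$ for a dummy edge.
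- $X_0$ gives the arc from $s$ to $(p_1^-,\gamma,z)$ the weight $\gamma_i$, where $i$ is the port of connector 0. The weighting $X_{2r}$ is defined likewise at $t$.

The first substitution is $x=\lambda\sum_jX_j+\mu\sum_pY_p$. At most two connectors are parallel, so its values are as stated.

**Isolating one term.** Put $k=4r+1$. For a tuple of $k$ arcs, let $\psi(e_1,\dots,e_k)$ be $\psi(\{e_1,\dots,e_k\})$ if the arcs are distinct, and 0 otherwise. Consider the symmetric multilinear form
$$\Phi(Z_1,\dots,Z_k)=\sum_{e_1,\dots,e_k}\psi(e_1,\dots,e_k)\prod_iZ_i(e_i).$$
The degree-$k$ part of $G$ is $\Phi(x,\dots,x)/k!$. Our coefficient is therefore a sum over multiplicities $m_j$ and $m'_p$ with $\sum m_j=2r+1$ and $\sum m'_p=2r$. Each term is $\Phi$ applied to $m_j$ copies of each $X_j$ and $m'_p$ copies of each $Y_p$, divided by $\prod m_j!\prod m'_p!$.

The form $\Phi$ is invariant under permutations of $V$. Multiplying the $\Gamma$-coordinate by $g\in\Gamma$ on both sides of $p$ multiplies $Y_p$ by $g_0$ and the weighting at port $i$ by $g_i$. In a non-zero term, $m'_p$ is thus even, and the four connectors at $p$ have multiplicities of equal parity. Following the walk, all the $m_j$ have equal parity. There are $2r+1$ of them and they sum to $2r+1$, so all are equal to 1.

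Suppose that $m'_p=0$. Choose $g$ to be $-1$ at exactly one port on each side of $p$, and apply it on $p^-$ only. This negates exactly one argument of $\Phi$, so the term vanishes. Hence every $m'_p$ is at least 2, and so equal to 2. The coefficient is
$$2^{-r}\,\Phi(X_0,\dots,X_{2r},Y_1,Y_1,\dots,Y_r,Y_r).\tag{3}$$

**Möbius inversion.** Each side carries four *ends*: two ports and two rung ends. The form in (3) is a sum over all assignments of states to the $8r$ ends. By symmetry, the factor $\psi$ depends only on which ends of the same side receive equal states.

Record this as $\pi=(\pi_p)_p$, where $\pi_p$ consists of a partition of the ends on each side of $p$. Write $\rho\le\pi$ if $\rho$ refines $\pi$, and define $\hat\psi$ by
$$\psi(\pi)=\sum_{\rho\le\pi}\hat\psi(\rho).$$
The form in (3) then equals $\sum_\rho\hat\psi(\rho)\,h(\rho)$. Here $h(\rho)$ sums the product of the arc weights over all assignments that are constant on the classes of $\rho$.

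Link classes of $\rho_p$ along the two rungs, and call the resulting groups of ends *clusters*. An assignment of non-zero weight is constant on each cluster. Summing over the $\Gamma$-coordinate of a cluster gives 0, unless the cluster contains an even number of rungs and either no port or all four.

So if $h(\rho)\ne0$, the four ports of $p$ lie in one cluster. That cluster meets both sides, so it contains a rung, and hence both rungs. Call $\rho_p$ *joined* if it has a single cluster. We have shown that $h(\rho)=0$ unless every $\rho_p$ is joined. In that case each $p$ has a single state and all signs cancel, so $h(\rho)=16^r\,i(H)$. Thus (3) equals
$$8^r\,i(H)\sum_{\rho\text{ joined at every }p}\hat\psi(\rho).\tag{4}$$

**Evaluating the constant.** Call $\rho_p$ *split* if each side has exactly two classes, each containing one rung end. Let $\theta$ identify the two rung ends on each side, and nothing else. Let $\top$ have one class per side. Then $\rho_p\vee\theta=\top$ holds exactly when every class of $\rho_p$ contains a rung end. This happens exactly when $\rho_p$ is joined or split, and these two cases are exclusive.

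Fix $p$ and all coordinates of $\rho$ other than $\rho_p$. If $\pi_p\ge\theta$, the two rungs of $p$ are the same arc, so $\psi(\pi)=0$ whatever the other coordinates of $\pi$ are. Möbius inversion in those other coordinates gives, for every $\pi_p\ge\theta$,
$$0=\sum_{\rho_p\le\pi_p}\hat\psi(\rho)=\sum_{\theta\le\eta\le\pi_p}\ \ \sum_{\rho_p\vee\theta=\eta}\hat\psi(\rho).$$
By induction on $\eta$, every inner sum is zero. Taking $\eta=\top$ shows that the sum over joined $\rho_p$ is minus the sum over split $\rho_p$. Applying this to each $p$ in turn yields
$$\sum_{\rho\text{ joined at every }p}\hat\psi(\rho)=(-1)^r\sum_{\rho\text{ split at every }p}\hat\psi(\rho).\tag{5}$$

A partition $\rho$ that is split at every $p$ has $4r=k-1$ classes. Its proper refinements have at least $k$ classes, so $\psi$ vanishes on all of them by (P1). Hence $\hat\psi(\rho)=\psi(\rho)$.

Let $\mathcal S$ list one arc set for each such $\rho$ whose $k$ arcs are distinct. Giving each visit of the walk its own rung produces a simple path from $s$ to $t$, so $\mathcal S$ contains one. By (4) and (5), the coefficient is $c\cdot i(H)$.

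For the second substitution, put $I_j=1$ for all $j$. The same calculation gives $c\cdot2^r$. ∎

*Proof of Theorem 2.* Counting independent sets in cubic graphs is #P-hard [14]. The count is multiplicative over components, so we may assume that the input $H$ is connected. Put $n=n_0+64r$ and apply Proposition 8 to $\psi_y$.

For any polynomially bounded $y$, Lemma 5 lets us compute both coefficients. We use one colour for each of the seven substituted values, and an eighth for $\sigma_0\setminus\{(s,t)\}$. All other non-free arcs receive the value 0. We then take the coefficient of $\xi_8^{|\sigma_0|-1}$.

By Lemma 6, $\sum_{\sigma\in\mathcal S}\psi_y(\sigma)$ is a sum of polynomials in $y$ of degree $O(n)$, each of which is zero or has a positive leading coefficient. By (P2), one of them is non-zero. Hence $c\ne0$ for some integer $y=O(n)$. We try $y=0,1,2,\dots$ until the second coefficient is non-zero. The ratio of the two coefficients is then $i(H)/2^r$. ∎

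## 4 Dichotomies for Query Languages

To obtain a dichotomy from Theorem 2, it suffices to show that the unbounded queries of a language are narrowly unbounded.

### 4.1 Finite-State Datalog

**Theorem 9.** *Let $w$ be reversible and tractable, and let $q$ be a finite-state query definable in Datalog, possibly with constants. Then $\mathsf{SVC}^w_q$ is in FP if $q$ is equivalent to a UCQ, and is #P-hard otherwise.*

*Proof.* Let $M$ be a minimal support, and take a derivation tree for $q$ over $M$. Give each rule application its own copy of its constants outside $K_0$, identifying only those that it passes to its parent. The extensional facts of the tree form a database $E\models q$ with a homomorphism to $M$. The treewidth of $E$ is bounded in terms of the program.

Choose a minimal support $M'\subseteq E$. Its image satisfies $q$ and so is all of $M$. Hence $|M'|\ge|M|$. If $q$ is unbounded, it is therefore narrowly unbounded, and Theorem 2 applies. ∎

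Theorem 9 covers the following languages, each of which is expressible both in Datalog and in MSO:

- unions of conjunctive two-way regular path queries, with arbitrary self-joins and existential variables;
- monadic Datalog and frontier-guarded Datalog, in any arity;
- UCQs mediated by frontier-guarded tuple-generating dependencies, which rewrite into frontier-guarded Datalog [2].

### 4.2 Monadic Disjunctive Datalog

Disjunctive programs need not have tree-like derivations, so a different argument is required. The following result includes Boolean constant-free UCQs mediated by $\mathcal{ALCHI}$ ontologies [5].

**Theorem 10.** *The dichotomy of Theorem 9 also holds for every query defined by a Boolean constant-free monadic disjunctive Datalog program.*

*Proof.* Such a query $q$ is homomorphism-closed and MSO-definable. Suppose that it is unbounded.

We use the translation of Feder and Vardi [12], as stated in [13, Theorems 3.2 and 3.3]. It provides an integer $g$, a schema whose relations stand for quantifier-free conjunctions of atoms, and a finite set $\mathcal T$ of finite templates over that schema, such that:

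- (a) $D\models q$ if and only if the instance listing all tuples that satisfy these conjunctions in $D$ maps to no template;
- (b) if $I$ has girth greater than $g$, then $I$ maps to no template if and only if $\widehat I\models q$, where $\widehat I$ replaces each fact by its conjuncts.

We may assume that the templates are pairwise homomorphically incomparable. A *critical obstruction* of a template is a minimal instance that does not map to it. By (a), some $B\in\mathcal T$ has arbitrarily large critical obstructions. By [16, Lemma 2.4], their diameter is then unbounded.

**Long narrow obstructions.** Following [16], let $B_n$ have the elements $(i,b,b')$ with $0\le i\le n$ and $b,b'\in B$. Its facts are the tuples whose levels $i$ differ by at most one and whose other two projections are facts of $B$. Finally, forget $b'$ on level 0 and $b$ on level $n$. A subinstance that avoids level 0 or level $n$ maps to $B$ by a projection.

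However, $B_n$ itself does not map to $B$. Take a critical obstruction $O$ with facts $\alpha,\beta$ at distance greater than $n$. Take homomorphisms $f$ from $O\setminus\{\alpha\}$ and $f'$ from $O\setminus\{\beta\}$ to $B$, extended to all constants of $O$. Then
$$x\mapsto\big(\min(n,\mathrm{dist}(x,\beta)),\,f(x),\,f'(x)\big)$$
is a homomorphism from $O$ to $B_n$.

**Raising the girth.** We use the random lift of [12]. Let $m$ bound the number of elements of the templates. Given a fixed instance $R$, replace each constant by $N$ copies. Keep each lift of each $a$-ary fact independently with probability $\min(1,N^{1-a+\delta})$, where $\delta=1/(2g)$.

The expected number of cycles of length at most $g$ is $O(\sqrt N)$. For a fact of arity at least 2, any choice of at least $N/m$ copies in each position spans $\Omega(N^{1+\delta})$ kept facts, except with probability $\exp(-\Omega(N^{1+\delta}))$. There are $2^{O(N)}$ such choices. For large $N$, deleting one fact from each short cycle therefore gives a lift $R'$ of girth greater than $g$ in which every such choice spans a fact.

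The instances $I_n=B_n\uplus B$ have bounded degree. Colour $I_n$ with a bounded number of colours, so that distinct constants within distance $g$ receive distinct colours. Let $R$ be the quotient by this colouring. There are finitely many possible $R$, so $N$ can be chosen independently of $n$. Lift each fact of $I_n$ in the way its image is lifted in $R'$.

The result $I'_n$ has girth greater than $g$, since a short cycle would embed in $R'$. Its treewidth is bounded independently of $n$. If $I'_n$ mapped to a template, then taking the most frequent value among the copies of each constant would map $I_n$ to that template. But $B_n$ does not map to $B$, and $B$ maps to no other template. So $I'_n$ maps to no template.

**Conclusion.** Let $O_n\subseteq I'_n$ be minimal with this property. Some component of $O_n$ does not map to $B$, so it meets levels 0 and $n$. Thus $|O_n|\ge n$. By (b), $\widehat{O_n}$ contains a minimal support. For each fact of $O_n$, this support must include a conjunct supplied by that fact alone. It therefore has at least $n$ facts and bounded treewidth, and Theorem 2 applies. ∎

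### 4.3 Beyond Homomorphism-Closed Queries

**Corollary 11.** *Let $\mathcal A$ be an MSO-definable class of databases, none of which properly contains another. If $\mathcal A$ has arbitrarily large members of some fixed treewidth, then counting the subsets of a given database that belong to $\mathcal A$ is #P-hard.*

*Proof.* The query "some subset belongs to $\mathcal A$" is monotone and MSO-definable, and its minimal supports are the members of $\mathcal A$. ∎

Reading a binary relation as an undirected multigraph, the corollary applies, for example, to:

- Kuratowski subgraphs;
- edge-minimal subgraphs with an $H$-minor, for each fixed connected $H$ containing a cycle;
- edge-minimal subgraphs that are not $k$-colourable, for each $k\ge2$.

Subdivisions give the required members in the first two cases. In the third, one joins an odd cycle to a clique on $k-2$ vertices.

## 5 A Context-Free Counterexample

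We now show that Theorem 9 needs its finite-state assumption. Our queries detect errors in nested counters in the style of Stockmeyer [18]. The sizes of their minimal supports have very large gaps, which we exploit in the spirit of Ladner's theorem [15].

Fix $a\in\{2,3\}$, and take one binary relation for each of the symbols $\texttt{[}$, $\texttt{]}$, $0$ and $1$. A *counter* is a word $\texttt{[}b_1\cdots b_a\texttt{]}$ or $\texttt{[}c_1b_1\cdots c_mb_m\texttt{]}$ with $m\ge1$, where the $b_i$ are bits and the *children* $c_i$ are counters. Its *value* is the string of the $b_i$, read in binary with the least significant bit first.

Let $L_a$ consist of the following *errors*, where $c,c'$ are counters and $b$ is a bit:

1. $\texttt{[}c$, where the value of $c$ contains a 1;
2. $c\,b\,\texttt{]}$, where the value of $c$ contains a 0;
3. $c\,b\,c'$, unless the two values have equal length and the second exceeds the first by one.

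This language is context-free. For the first two kinds of error this is immediate. An error of the third kind occurs when the first value is all ones, when the lengths differ, or when the second value has a wrong bit at some position $j$. Call $c_ib_i$ (or $b_i$, in a counter without children) an *item*. Rules of the form $S\to\text{item}\ S\ \text{item}$ generate equally many initial items of $c$ and $c'$, remembering whether the bits of $c$ so far were all ones. The rest of $c$ is generated inside, and the rest of $c'$ afterwards. This suffices to compare lengths or to test the $j$-th bit.

Let $q_a$ ask whether some walk, with arbitrary endpoints, has its label in $L_a$. It is a Datalog query, and so it is closed under homomorphisms. Put $n_0=a$ and $n_{i+1}=2^{n_i}$.

**Lemma 12.** *The query $q_a$ is unbounded. Every minimal support with fewer than $n_{i+1}-1$ constants has $O(n_i^2)$ facts.*

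*Proof.* Call a counter *correct* if none of its factors is an error. Brackets match uniquely, so errors inside a counter concern a first child, a last child, or two adjacent children.

By induction, correct counters come in levels. Level 0 consists of the counters without children. The children of a level-$(i+1)$ counter are all the level-$i$ counters, in increasing order of value. There is exactly one level-$i$ counter for each value of length $n_i$. The length $\ell_i$ of such a counter satisfies $\ell_{i+1}=n_{i+1}(\ell_i+1)+2$, whence $\ell_i=O(n_i^2)$.

If $c$ is correct and its value contains a 1, then $\texttt{[}c$ is an error, and none of its proper factors is one. A simple path with this label is a minimal support. So $q_a$ is unbounded.

Now let $M$ be a minimal support with fewer than $n_{i+1}-1$ constants. Take a shortest walk in $M$ labelled by an error. The counters in its label are correct. Suppose that one has level greater than $i$. Then the label contains a level-$(i+1)$ counter, and two of its children $c_j,c_{j'}$ with $2\le j<j'$ start at the same constant. Hence $M$ has a walk labelled $c_{j-1}b_{j-1}c_{j'}$, which is a shorter error.

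The label therefore has length at most $2\ell_i+1$. By minimality, the walk uses every fact of $M$. ∎

**Theorem 13.** *Assume $\mathsf{NP}\not\subseteq\bigcap_{\delta>0}\mathsf{DTIME}(2^{N^\delta})$, which follows from the Exponential Time Hypothesis. Then there is $a\in\{2,3\}$ such that $\mathsf{SVC}^w_{q_a}$ is not NP-hard, and hence not #P-hard, for any tractable $w$. Under this assumption, the conjecture of [3] is false.*

*Proof.* Let $u_i$ and $v_i$ be the sequences $n_i$ for $a=2$ and $a=3$. They interleave as $u_0<v_0<u_1<v_1<\cdots$. Exponentiation turns the difference of two consecutive terms into the logarithm of a later ratio, and their ratio into a later ratio of logarithms. All differences are at least 1. It follows in turn that the differences, the ratios, and the ratios of logarithms of consecutive terms tend to infinity.

Suppose that SAT reduces to $\mathsf{SVC}^{w}_{q_2}$ and to $\mathsf{SVC}^{w'}_{q_3}$, with $w$ and $w'$ tractable, in time $N^c$ on inputs of length $N$. Fix $0<\delta<1$. For large $N$, the interval $[N^\delta,N^{c+1}]$ contains at most one term of the interleaved sequence. We can therefore find $a$ and $i$ with $n_i<N^\delta$ and $n_{i+1}>N^{c+1}$.

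Run the reduction to $q_a$. By Lemma 12, the minimal supports in its oracle instances have $O(N^{2\delta})$ facts. We answer each call by listing all subsets of that size and testing minimality in polynomial time. This decides SAT in time $2^{O(N^{2\delta}\log N)}$. As $\delta$ was arbitrary, this contradicts the assumption. ∎

Some assumption is necessary, since the conjecture holds trivially if every #P function is in FP.

## 6 Related Work

The closest earlier result is the dichotomy of [3] for regular path queries with fixed endpoints, which rests on Valiant's hardness of counting simple paths [21]. In [4], the same authors exhibit a hard query for each description logic that can express reachability, and conjecture hardness for all non-rewritable ontology-mediated queries. Counting justifications has also been studied with the ontology as part of the input; see [17]. Thapa and Staab [19] relate the minimal supports of recursive Datalog to causality. For probabilistic query evaluation over binary schemas, Amarilli and Ceylan [1] prove #P-hardness for *every* unbounded homomorphism-closed query. Theorem 13 shows, under its assumption, that minimal supports behave differently.

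Our proof combines several known techniques. Interpolation over chains of varying length follows Valiant [21] and Vadhan [20]. The Möbius inversion in Proposition 8 is the passage from subgraph counts to homomorphism counts used by Curticapean, Dell and Marx [9]. Curticapean, Dell and Roth [10] studied the hardness caused by forbidding repeated edges. The sign group is a form of the Cai–Fürer–Immerman gadget [6], which Curticapean [8] used to isolate homomorphism counts in polynomial time. Identity (5) is an instance of Weisner's argument [22].

The classifications in [9, 11] concern problems in which a pattern, or a finite combination of patterns, is given as input. Here a single oracle sums over infinitely many patterns and cannot be told which size to count. Lemmas 4 to 7 bridge this gap.

## 7 Discussion

For finite-state Datalog queries, the enumeration algorithm of [3] already covers every tractable case of WSMS computation with reversible tractable weights, unless every #P function is in FP. The reason is not specific to any query language. It lies in the fact that minimal supports form an antichain, together with the possibility of pumping one of them.

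Two cases remain outside our results. Theorem 2 says nothing about unbounded finite-state queries that have only finitely many minimal supports of each treewidth. For Datalog queries that are not finite-state, Theorem 13 shows conditionally that unboundedness is the wrong criterion for #P-hardness, but it does not identify the right one. It would be interesting to know whether gaps in the sizes of minimal supports are the only obstacle. Finally, our reduction uses cancellation, so the complexity of approximating these scores needs separate arguments.
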